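# The Sensitivity Curve of Sparse Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity curve measures the effect of one additional observation on an estimate, and it is commonly read as a sample version of the influence function. For the least trimmed squares (LTS) estimator and its sparse version, plots of the two look alike. In this paper we show that the sensitivity curve nevertheless does not converge to the influence function, and we derive its limit distribution for any fixed number of predictors. The limit is a random function built from a conditioned Poisson process. The influence function is its mean, once the rounding of the subset size is averaged out. Adding a growing number of copies of the observation restores convergence, with an error whose asymptotic variance we give in closed form. We also show that the ordinary jackknife variance estimator of LTS is inconsistent, while deleting any slowly growing number of observations makes it consistent.

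## 1 Introduction

Suppose that a linear model is fitted to observations $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, with residuals $r_i(\beta)=y_i-x_i'\beta$. To resist outliers and select variables at the same time, Alfons et al. (2013) proposed the sparse LTS estimator

$$\hat\beta=\arg\min_{\beta\in\mathbb R^p}\ \frac1h\sum_{i=1}^h r_{(i)}^2(\beta)+\lambda\|\beta\|_1, \tag{1}$$

which retains the $h$ smallest squared residuals. For $\lambda=0$ this is the LTS estimator of Rousseeuw (1984). The effect of $m$ copies of a point $z_0$ is measured by

$$SC_{n,m}(z_0)=\frac{n+m}{m}\big(\hat\beta(z_1,\dots,z_n,z_0,\dots,z_0)-\hat\beta(z_1,\dots,z_n)\big). \tag{2}$$

The case $m=1$ is the usual sensitivity curve.

Öllerer et al. (2015) computed the influence function of sparse LTS for simple regression with normal data. They also plotted sensitivity curves, and concluded that these match the influence functions. We ask whether the match becomes exact as $n$ grows.

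The asymptotic normality of LTS (Hössjer, 1994; Víšek, 2006) does not answer this question. It allows a remainder $o_P(n^{-1/2})$, whereas (2) magnifies differences of order $1/n$. At that scale a new observation first moves the fit, and the move then exchanges some retained and trimmed observations. We will see that the exchanges remain random in the limit.

The closest earlier result is due to Croux (1998), who showed that the sensitivity curve of the median is inconsistent for its influence function. The jackknife also fails for the median (Efron, 1982), and Shao and Wu (1989) repaired it by deleting $d$ observations with $d/\sqrt n\to\infty$. Víšek (1996, 2002) gave asymptotic representations of the effect of deleting observations on M-estimates, including discontinuous score functions, and Víšek (2006) discusses this approach for LTS. To our knowledge, no limit distribution for the sensitivity curve of LTS has been identified, even in the location model. The additional difficulty is that (1) is not convex, so the estimate has to be compared with all competing local minima.

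Section 2 introduces the functional and the assumptions, and Section 3 constructs the limit process. The limit of the sensitivity curve is given in Section 4. Section 5 treats a growing number of copies and Section 6 the jackknife. We close in Section 7. Proofs are collected in the appendix.

## 2 The Functional

The observations are independent with distribution $H_0$, under which $y=x'\beta_0+e$. We fix $\alpha\in(0,1)$ and $\lambda\ge0$, and use $h=h_n=\lceil\alpha n\rceil$ at sample size $n$. The sparse LTS functional is

$$\beta_{spLTS}(H)=\arg\min_\beta\int_0^\infty\tau\big(\alpha-P_H(|y-x'\beta|\le\tau)\big)_+\,d\tau+\frac{\alpha\lambda}2\|\beta\|_1. \tag{3}$$

The integral is half the trimmed expectation of the squared residual. Thus (3) is the functional of Öllerer et al. (2015), in a form that also covers distributions with atoms.

Write $\beta^*=\beta_{spLTS}(H_0)$ and $r=y-x'\beta^*$, and let $q$ be the $\alpha$-quantile of $|r|$. We order the predictors so that the nonzero coefficients of $\beta^*$ are the first $k$, and put $\tilde x=x_{1:k}$. For $\lambda=0$ we take $k=p$. We assume the following throughout.

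**(A1)** $x$ and $e$ are independent. All moments of $x$ are finite, and $P(x'\gamma=0)<\alpha$ for all $\gamma\neq0$. The error has a positive density $f$, and $\sqrt f$ is Lipschitz.

**(A2)** The minimizer $\beta^*$ is unique, $k\ge1$, and $|\mathbb E[x_l\,r\,I_{[|r|\le q]}]|<\alpha\lambda/2$ for $l>k$.

The values of $\operatorname{sign}(r)\tilde x$ at the cut-off $|r|=q$ are described by the finite measure $\mu$ on $\mathbb R^k$ with

$$\int\psi\,d\mu=\mathbb E\big[\psi(\tilde x)f(q+x'(\beta^*-\beta_0))+\psi(-\tilde x)f(-q+x'(\beta^*-\beta_0))\big]. \tag{4}$$

Let $g=\mu(\mathbb R^k)$ and $\bar v=g^{-1}\int v\,d\mu$, and define

$$A=\mathbb E[\tilde x\tilde x'I_{[|r|\le q]}],\qquad B=A-q\int(v-\bar v)(v-\bar v)'\,d\mu.$$

The matrix $B$ is the Hessian of (3) in the first $k$ coordinates. The matrix $A$ is the Hessian when the retained observations are held fixed.

**(A3)** $B$ is positive definite.

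Consider the normal model $x\sim\mathcal N(0,\Sigma)$, $e\sim\mathcal N(0,\sigma^2)$. The integral in (3) then equals $\frac{c_1}2(\sigma^2+(\beta-\beta_0)'\Sigma(\beta-\beta_0))$, with $c_1=\alpha-2q_\alpha\phi(q_\alpha)$ and $q_\alpha=\Phi^{-1}(\frac{1+\alpha}2)$. Hence $B=c_1\Sigma_{1:k,1:k}$. For nonsingular $\Sigma$ the assumptions hold unless all coefficients are shrunk to zero or one lies exactly at its threshold.

For $z=(x,y)$ and $t=(w,j)\in\mathbb R^k\times\mathbb R$, put

$$\xi(z)=(\tilde xr,\,-1)\,I_{[|r|\le q]},\qquad b=\tfrac\lambda2\operatorname{sign}(\beta^*_{1:k}),\qquad\eta=(b,-1),\qquad L(t)=B^{-1}(w+qj\bar v).$$

The first-order condition for $\beta^*$ reads $\mathbb E\,\xi(z)=\alpha\eta$. From now on $z_0$ denotes a fixed point whose residual $r_0=y_0-x_0'\beta^*$ satisfies $|r_0|\ne q$.

**Lemma 2.1.** *The last $p-k$ coordinates of the influence function are zero. With probability tending to one, so are those of $\hat\beta$ and of $SC_{n,m}(z_0)$ for $m=o(n)$. In the first $k$ coordinates,*

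$$IF(z_0)=L(\xi(z_0)-\alpha\eta), \tag{5}$$

*and $\sqrt n(\hat\beta-\beta^*)$ is asymptotically normal with mean zero and covariance $ASV=\mathbb E[IF(z)IF(z)']$.*

This is standard first-order theory. In the normal model with $p=1$, Equation (5) reduces to Lemma 6.1 of Öllerer et al. (2015). For coefficients shrunk to zero, the sensitivity curve and the influence function agree, so we drop these coordinates from the notation.

## 3 The Limit Process

When the fit moves by $O(1/n)$, only observations within $O(1/n)$ of the cut-off can enter or leave the retained subset. We describe such an observation by a pair $(a,v)$, where $a/n$ is the excess of its absolute residual over the cut-off and $v=\operatorname{sign}(r)\tilde x$. If the coefficients move by $u/n$, then $a$ becomes $a-v'u$. We call this the *height* of the point at $u$.

Let $\omega$ be a configuration of points $(a,v)$, and let $S_0$ consist of those with $a\le0$. For $t=(w,j)\in\mathcal T:=\mathbb R^k\times\mathbb Z$ define

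$$Z_t(u)=\tfrac12u'Au-w'u+q\min_S\Big\{\sum_{S\setminus S_0}(a-v'u)-\sum_{S_0\setminus S}(a-v'u)\Big\}. \tag{6}$$

The minimum is over all $S\subset\omega$ that differ from $S_0$ in finitely many points and satisfy $|S\setminus S_0|-|S_0\setminus S|=j$. The first two terms describe the objective function of a fixed subset, tilted by $w$. The last term is the effect of choosing the best subset with $j$ more elements.

Let $\Pi$ be a Poisson process with intensity $da\,\mu(dv)$ on $\mathbb R\times\mathbb R^k$. Let $P^0$ be the law of $\Pi$ together with an independent point $(0,v_0)$, where $v_0\sim\mu/g$. This point represents the largest retained residual. Finally, put

$$\mathcal E=\{Z_0(u)>0\text{ for all }u\ne0\},\qquad P^*=P^0(\,\cdot\mid\mathcal E).$$

Since $Z_0(0)=0$, the event $\mathcal E$ says that the current fit is the global minimum. For $t=(w,j)\in\mathbb R^{k+1}$ we also need

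$$\Gamma(t)=q^2B^{-1}\Big(\int\big|(v-\bar v)'L(t)+j/g\big|\,(v-\bar v)(v-\bar v)'\,d\mu\Big)B^{-1}. \tag{7}$$

**Proposition 3.1.** *We have $P^0(\mathcal E)=\det B/\det A$. Under $P^*$ the following holds for every $t\in\mathcal T$.*

1. *$Z_t$ has almost surely a unique minimizer $U(t)$, and $U$ has stationary increments.*
2. *$U(t)$ has finite moments of all orders, and $\mathbb E\,U(t)=L(t)$.*
3. *If $t\ne0$, then $\Gamma(t)\ne0$ and $U(t)$ is not almost surely constant.*

If $S$ is the optimal subset, then

$$U(w,j)=A^{-1}\Big(w+q\sum_{S\setminus S_0}v-q\sum_{S_0\setminus S}v\Big).$$

Thus $U$ is piecewise affine in $w$ with slope $A^{-1}$, and it jumps where the subset changes. Its mean has the larger slope $B^{-1}$. The formula with $A$ in place of $B$, which Zuo (2022, Theorem 2.5) states for unpenalized LTS, describes only the part without jumps. In the unpenalized normal model $A^{-1}=(c_1/\alpha)B^{-1}$. For $\alpha=0.75$ this factor is $0.37$, so the jumps carry 63% of the mean.

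Minimizers of a tilted parabola plus a random potential are familiar from Burgers turbulence (Bertoin, 1998) and from avalanches in disordered systems (Le Doussal and Wiese, 2009). Obtaining the mean from stationarity is a standard idea there. The change of variables that leads to $P^*$ is similar to the one Koenker and Bassett (1978) used for the density of regression quantiles.

## 4 The Sensitivity Curve of Sparse LTS

Adding $m$ observations increases the subset size by $h_{n+m}-h_n$. For fixed $m$ this takes at most two values, and its long-run average over $n$ is $\alpha m$. Our main result is the following.

**Proposition 4.1.** *Fix $m\ge1$, and let $n\to\infty$ through values with $h_{n+m}-h_n=\delta$. Then*

$$SC_{n,m}(z_0)\ \xrightarrow{d}\ \frac1m\,U\big(m\xi(z_0)-\delta\eta\big), \tag{8}$$

*where $U$ has its law under $P^*$. The convergence is joint for finitely many points $z_0$, with the same $U$.*

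**Corollary 4.2.** *For every fixed $m$ and every $z_0$ with $|r_0|\neq q$, the sequence $SC_{n,m}(z_0)$ does not converge in probability to $IF(z_0)$, or to any other constant. The limit in (8) has mean*

$$IF(z_0)+(\delta/m-\alpha)\,B^{-1}(q\bar v-b).$$

The second term comes from rounding $\alpha n$ and averages to zero over $n$. It vanishes for unpenalized LTS when $f$ is symmetric and $\beta^*=\beta_0$. The influence function is therefore the mean of the limiting sensitivity curve.

The randomness itself is not caused by rounding. Take $\lambda=0$, $m=1$ and $|r_0|<q$, and let the subset grow by one, which is exactly the room that $z_0$ needs. The limit is $U(x_0r_0,0)$, and this is random whenever $x_0r_0\neq0$.

The limit does share the outline of the influence function. It is constant for $|r_0|>q$, and for $|r_0|<q$ it depends only on $\tilde x_0r_0$. This accounts for the resemblance in the plots of Öllerer et al. (2015).

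## 5 Several Contaminating Observations

The exchanges average out when the number of copies grows, however slowly.

**Proposition 5.1.** *If $m\to\infty$ and $m=o(n)$, then $SC_{n,m}(z_0)\to IF(z_0)$ in probability. If moreover $m=o(\sqrt n)$, then*

$$\sqrt m\,\big(SC_{n,m}(z_0)-IF(z_0)\big)\ \xrightarrow{d}\ \mathcal N\big(0,\Gamma(\xi(z_0)-\alpha\eta)\big).$$

The error is large compared with the influence function. Take $p=1$, $\lambda=0$, $\alpha=0.75$, and standard normal $x$ and $e$. Then $q=1.150$, $g=0.412$ and $B=0.276$. At $z_0=(1,\beta_0+1)$ the influence function equals $3.6$, while (7) gives an asymptotic standard deviation of $6.4/\sqrt m$. About 300 copies are needed to reduce this to a tenth of the influence function. At a trimmed point the influence function is zero, and the standard deviation is $3.6/\sqrt m$.

## 6 Asymptotic Variance and the Jackknife

The jackknife estimates $ASV$ from the effects of deleting observations. Let $\hat\beta_{-D}$ be the estimator computed without the observations in $D$. The delete-$d$ jackknife estimator is

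$$\hat V_{n,d}=\frac{n(n-d)}d\operatorname{Cov}_D(\hat\beta_{-D}),$$

where the covariance is taken over all subsets $D$ of size $d$ with equal weights.

**Proposition 6.1.**

1. *Fix $d$, and let $n\to\infty$ through values with $h_n-h_{n-d}=\delta$. Let $t,\tilde t$ be independent copies of $\delta\eta-\sum_{i=1}^d\xi(z_i)$, independent of $\omega\sim P^*$. Then $\hat V_{n,d}\xrightarrow{d}V:=d^{-1}\operatorname{Cov}(U(t)\mid\omega)$, and*
$$\mathbb E\,V=ASV+\frac1{2d}\,\mathbb E\big[\operatorname{Cov}\big(U(t-\tilde t)\mid t,\tilde t\big)\big].$$
*The last matrix is positive semidefinite and nonzero.*
2. *If $d\to\infty$ and $d\le n^{2/5}$, then $\hat V_{n,d}\to ASV$ in probability.*

Among sequences $d\le n^{2/5}$, the jackknife is thus consistent if and only if $d\to\infty$. The limit of the ordinary jackknife is too large on average.

## 7 Conclusion

We determined the limit of the sensitivity curve of LTS and sparse LTS. It is a random function with jumps, whose mean is the influence function up to rounding. A sensitivity curve computed from one sample therefore retains features of that sample, however large it is. The same mechanism makes the ordinary jackknife inconsistent. Both effects disappear when a growing number of observations is added or deleted.

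Our results keep $p$ and $\lambda$ fixed and exclude coefficients exactly at their threshold. They concern the global minimizer of (1), and do not cover approximate algorithms or a reweighting step. For fixed $m$ we have a construction of the limit and its exact mean, but no closed form for its distribution function. The statements on means refer to the limit distributions, and we do not claim convergence of finite-sample moments.

## APPENDIX - Proofs

Below, $C$ denotes constants depending only on the model, and *whp* means with probability tending to one. We write $\theta=(u,s)\in\mathbb R^k\times\mathbb R$ and $v^+=(v,1)$. By (A1), $\max_i(1+|x_i|)\le n^{0.01}$ whp. Define $M=\int v^+{v^+}'d\mu$ and

$$\Lambda\theta=\Big(Au-q\int v\,(v'u+s)\,d\mu,\ \ g(\bar v'u+s)\Big).$$

Eliminating $s$ gives

$$\det\Lambda=g\det B,\qquad\Lambda^{-1}t=\big(L(t),\ j/g-\bar v'L(t)\big). \tag{9}$$

The measure $\mu$ is equivalent to the law of $\tilde x$ with an independent random sign. Hence $M$ is positive definite by (A1).

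### First-order expansion

A *modification* of the sample either adds $m=o(n)$ copies of $z_0$, where $m=0$ is allowed, or deletes a set $D$ of at most $n^{0.4}$ observations. Quantities of the modified sample carry the symbol $\sharp$. Let $\beta^\sharp$ be any minimizer, let $\tau^\sharp$ be its largest retained absolute residual, and put

$$\theta^\sharp=(u^\sharp,s^\sharp)=n\big(\beta^\sharp_{1:k}-\beta^*_{1:k},\ \tau^\sharp-q\big).$$

Let $\xi_\theta$ be $\xi$ with $r$ replaced by $r-\tilde x'u/n$ and $q$ by $q+s/n$. Define

$$Y_n(\theta)=h_n\eta-\sum_{i=1}^n\xi_\theta(z_i),\qquad t^\sharp(\theta)=m\xi_\theta(z_0)-\sum_{i\in D}\xi_\theta(z_i)-(h^\sharp-h_n)\eta,$$

and $t_n=-Y_n(0)=O_P(\sqrt n)$.

**Lemma A.1.** *Whp and uniformly in $D$, we have $\beta_l^\sharp=0$ for $l>k$,*

$$Y_n(\theta^\sharp)=t^\sharp(\theta^\sharp),\qquad\text{and}\qquad\Lambda\theta^\sharp=t_n+m(\xi(z_0)-\alpha\eta)+o_P(\sqrt n+m). \tag{10}$$

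*Proof.* Slabs form a VC class. The empirical distribution functions of $|y-x'\beta|$ in the modified samples therefore converge uniformly in $\beta$, $\tau$ and $D$. Up to a positive factor, the sample objective is (3) with these distribution functions and with $h^\sharp/n^\sharp$ in place of $\alpha$. So it converges uniformly on compact sets.

By (A1) and compactness of the sphere, there is an $\varepsilon>0$ such that, for each $\tau$, we have $P(|y-x'\beta|\le\tau)\le\alpha-2\varepsilon$ for all large $|\beta|$. There the sample objective is whp at least $\varepsilon\tau^2/2$, which can be made arbitrarily large. With (A2) this gives $\beta^\sharp\to\beta^*$, and then $\tau^\sharp\to q$.

The functions $(x\,r(\beta),1)I_{[|r(\beta)|\le\tau]}$, $\tau\le2q$, form a Donsker class and are $L_2$-continuous in $(\beta,\tau)$. The vector $\beta^\sharp$ minimizes the lasso objective of its retained observations. These are the observations with $|r_i(\beta^\sharp)|\le\tau^\sharp$, apart from at most $2p+2$ ties. The subgradient condition and (A2) now give $\beta_l^\sharp=0$ for $l>k$.

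Suppose that a retained observation $i$ is tied with a trimmed observation $l$. Then $\beta^\sharp$ also minimizes the lasso objective after exchanging them. Comparing the first-order conditions gives $\tilde x_ir_i(\beta^\sharp)=\tilde x_lr_l(\beta^\sharp)$. This implies $|r_i(\beta^*)|=|r_l(\beta^*)|$, which has probability zero. Hence the first-order condition and the number of retained observations give the first equation in (10).

Differentiation under the integral shows that $\mathbb E[Y_n(\theta)-Y_n(0)]=\Lambda\theta+o(|\theta|)$ for $|\theta|=o(n)$. By asymptotic equicontinuity,

$$Y_n(\theta^\sharp)=-t_n+\Lambda\theta^\sharp+o_P(\sqrt n+|\theta^\sharp|).$$

Since $t^\sharp(\theta^\sharp)=m(\xi(z_0)-\alpha\eta)+o_P(\sqrt n+m)$, the second equation follows. ∎

*Proof of Lemma 2.1.* The sample statements follow from Lemma A.1, (9) and the central limit theorem. For the influence function, repeat the proof with $(1-\epsilon)H_0+\epsilon\delta_{z_0}$ in place of the empirical distribution. There is then no stochastic remainder. The last $p-k$ coefficients stay zero, and the other coefficients and the cut-off move by $\epsilon\Lambda^{-1}(\xi(z_0)-\alpha\eta)+o(\epsilon)$. ∎

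### The limit process

For a configuration $\omega$ define

$$T(\theta)=(T_1,T_2)(\theta)=\sum_{(a,v)\in\omega}v^+\big(I_{[a\le\theta'v^+]}-I_{[a\le0]}\big),\qquad Y(\theta)=\big(Au-qT_1(\theta),\,T_2(\theta)\big).$$

A superscript indicates the configuration when needed. For $\Pi$, only finitely many points contribute on bounded sets of $\theta$, and $\mathbb E\,T(\theta)=M\theta$, $\mathbb E\,Y(\theta)=\Lambda\theta$. Put

$$K=1+\sup_\theta\frac{|Y(\theta)-\Lambda\theta|}{(1+|\theta|)^{2/3}}.$$

From $1+|\theta|\le C|Y(\theta)|+CK(1+|\theta|)^{2/3}$ we obtain

$$|\theta|\le C\big(K^3+|Y(\theta)|\big),\qquad|\theta-\Lambda^{-1}Y(\theta)|\le CK\big(K^3+|Y(\theta)|\big)^{2/3}. \tag{11}$$

**Lemma A.2.** *For $\Pi$ and under $P^0$, all moments of $K$ are finite. Suppose that the law of $\omega$ is absolutely continuous with respect to $P^0$. If random vectors $\theta_m=(u_m,s_m)$ satisfy $Y(\theta_m)=mt+o_P(\sqrt m)$ for some $t\in\mathbb R^{k+1}$, then $m^{-1/2}(u_m-mL(t))\xrightarrow{d}\mathcal N(0,\Gamma(t))$.*

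*Proof.* By superposition, $\theta\mapsto T^\Pi(m\theta)$ is distributed as a sum of $m$ independent copies of $T^\Pi$. The oscillation of $T^\Pi$ on a ball of radius $\varepsilon\le1$ around $\theta$ is at most $\sum_\Pi|v^+|I_{[|a-\theta'v^+|\le\varepsilon|v^+|]}$. This has second moment at most $C\varepsilon$. On bounded sets the bracketing numbers are therefore polynomial, and the envelope has all moments.

We apply the bracketing central limit theorem and maximal inequalities (van der Vaart and Wellner, 1996, Theorems 2.5.6, 2.14.2 and 2.14.5). They show that $m^{-1/2}(T^\Pi(m\theta)-mM\theta)$ converges weakly on compact sets to a continuous centered Gaussian process, with covariance matrix $\int|\theta'v^+|v^+{v^+}'d\mu$ at $\theta$. They also show that each moment of its supremum over the unit ball is bounded in $m$. Summing over $m=2^i$ bounds the moments of $K$, since $\sum_i2^{i/2-2i/3}<\infty$. The additional point under $P^0$ changes $T$ by at most $|v_0^+|$.

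For fixed $R$, the finitely many points with $|a|\le R$ do not affect the Gaussian limit and are independent of the other points. Densities that depend only on these points, for some $R$, approximate every density in $L_1(P^0)$. So the same limit holds under the law of $\omega$.

By (11), $\theta_m/m\to\Lambda^{-1}t$ in probability. With $\zeta=T(\theta_m)-M\theta_m$, Equation (9) gives

$$u_m=L(Y(\theta_m))+qB^{-1}(\zeta_1-\bar v\zeta_2).$$

The claim follows because $(\Lambda^{-1}t)'v^+=(v-\bar v)'L(t)+j/g$. ∎

We next record three deterministic facts about configurations with $K<\infty$.

**(a)** The minimum in (6) is attained by the points of lowest height. Thus $Z_t$ is locally a minimum of finitely many quadratics. Put $s_j(u)=\min\{s:T_2(u,s)\ge j\}$. For almost every $u$ the heights are distinct, and then

$$Y(u,s_j(u))=\big(\nabla Z_t(u)+w,\ j\big). \tag{12}$$

As in (11), the last coordinate gives $|s_j(u)|\le C(K^3+|u|+|j|)$. By (9), $\nabla Z_t(u)=Bu+O(|u|^{2/3})$ as $|u|\to\infty$. So $Z_t$ grows quadratically and attains its minimum.

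**(b)** The function $w\mapsto\min_uZ_{(w,j)}(u)$ is concave, and every minimizer is the negative of a supergradient. The minimizer $u$ is therefore unique for almost every $w$. At a minimizer, no retained point has the same height as a trimmed point, since otherwise two quadratics with different gradients would both be stationary there. Hence, when $u$ is unique, $\theta(t):=(u,s_j(u))$ satisfies $Y(\theta(t))=t$.

**(c)** Let $\omega_\theta=\{(a-\theta'v^+,v):(a,v)\in\omega\}$. Counting exchanges relative to $\{a\le\theta'v^+\}$ instead of $S_0$ gives

$$Y^\omega(\theta+\vartheta)=Y^\omega(\theta)+Y^{\omega_\theta}(\vartheta),\qquad Z^\omega_{Y^\omega(\theta)+t}(u+\cdot)=Z_t^{\omega_\theta}(\cdot)+\text{const}. \tag{13}$$

We write $\omega[t]=\omega_{\theta(t)}$ for the configuration seen from the minimizer of $Z_t$.

The next lemma shows that $\Pi[t]$ has approximately the law $P^*$ when $t$ is spread out smoothly. Let $N=\lfloor n^{0.9}\rfloor$, and let $\chi$ be a nondegenerate centered normal density on $\mathbb R^{k+1}$. On $\mathcal T$, with Lebesgue times counting measure $dt$, put

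$$\pi_c(t)=N^{-(k+1)/2}\chi\big((t-c)/\sqrt N\big).$$

The mass of $\pi_c$ tends to one uniformly in $c$. Moving $c$ by $o(\sqrt N)$ changes $\pi_c$ by $o(1)$ in $L_1$.

**Lemma A.3.** *We have $P^0(\mathcal E)=\det B/\det A$. The image of $P(d\Pi)\,\pi_c(t)\,dt$ under $(\Pi,t)\mapsto\Pi[t]$ converges to $P^*$ in total variation, uniformly in $|c|\le n^{0.6}$.*

*Proof.* Fix $\Pi$, and consider the $\theta$ that lie on one of the hyperplanes $\{\theta'v^+=a\}$ and satisfy $\Pi_\theta\in\mathcal E$. By (b) and (13), $Y$ maps this set bijectively onto the set of $t$ with a unique minimizer, and its inverse is $\theta(t)$.

Parametrize each hyperplane by $\theta=(u,a-v'u)$. On each of the countably many sets where $T$ is constant, $Y$ is affine in $u$ with Jacobian $\det A$. For bounded measurable $F\ge0$ we get

$$\int F(\Pi[t])\,\pi_c(t)\,dt=\det A\sum_{(a,v)\in\Pi}\int(FI_{\mathcal E})(\Pi_\theta)\,\pi_c\big(Y^\Pi(\theta)\big)\,du.$$

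By (13), $Y^\Pi(\theta)=-Y^{\Pi_\theta}(-\theta)$. Moreover, $\Pi_\theta$ has the law of $\Pi$ for fixed $\theta$. We take expectations with the Mecke formula (Last and Penrose, 2017, Theorem 4.1),

$$\mathbb E\sum_{(a,v)\in\Pi}G(a,v,\Pi)=\iint\mathbb E\,G\big(a,v,\Pi\cup\{(a,v)\}\big)\,da\,d\mu.$$

It shows that the image measure has the $P^0$-density

$$I_{\mathcal E}(\omega)\,g\det A\int\pi_c\big(-Y^\omega(-\theta)\big)\,d\theta=I_{\mathcal E}(\omega)\,\frac{\det A}{\det B}\int\chi\big(\zeta+\varepsilon_n(\zeta)\big)\,d\zeta.$$

Here we substituted $\theta=\Lambda^{-1}(c+\sqrt N\zeta)$ and used (9). The definition of $K$ gives $|\varepsilon_n(\zeta)|\le CKn^{-0.05}(1+|\zeta|)^{2/3}$. In particular, $|\varepsilon_n(\zeta)|\le|\zeta|/2$ for $|\zeta|\ge CK^3$.

The last integral therefore tends to one and is bounded by $CK^{3(k+1)}$. By Lemma A.2 and dominated convergence, the density tends to $I_{\mathcal E}\det A/\det B$ in $L_1(P^0)$. Its mass also tends to one, which proves both claims. ∎

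*Proof of Proposition 3.1.* The value of $P^0(\mathcal E)$ is given by Lemma A.3. Fix $t_0\in\mathcal T$. For almost every $t$, both $Z^\Pi_t$ and $Z^\Pi_{t+t_0}$ have unique minimizers. By (13), so does $Z_{t_0}^{\Pi[t]}$, and $(\Pi[t])[t_0]=\Pi[t+t_0]$.

Apply Lemma A.3 with $c=0$ and $c=t_0$. It follows that $U(t_0)$ is $P^*$-almost surely unique and that $\omega\mapsto\omega[t_0]$ preserves $P^*$. Since $U^\omega(t_0+t)-U^\omega(t_0)=U^{\omega[t_0]}(t)$, the increments are stationary.

The moments are finite by (11). Stationarity gives $\mathbb E\,U(mt)=m\,\mathbb E\,U(t)$, while (11) gives $\mathbb E\,U(mt)=mL(t)+O(m^{2/3})$. Hence $\mathbb E\,U(t)=L(t)$.

Suppose that $\Gamma(t)=0$, and put $\theta=\Lambda^{-1}t$. Then $\theta'v^+=0$ for $\mu$-almost every $v\ne\bar v$. These $v$ have mean $\bar v$, so the equality holds at $\bar v$ too. Thus $M\theta=0$ and $t=0$.

Finally, if $U(t)$ is almost surely constant, stationarity gives $U(mt)=mL(t)$ for all $m$. Lemma A.2 with $\theta_m=\theta(mt)$ then yields $\Gamma(t)=0$. ∎

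### Coupling the sample with the limit process

Put $a_i=n(|r_i|-q)$ and $v_i=\operatorname{sign}(r_i)\tilde x_i$, where $r_i=r_i(\beta^*)$. We call an observation *inner* if $a_i<-n^{0.6}$, and say that it lies in the *band* if $|a_i|\le n^{0.6}$.

**Lemma A.4.** *The samples can be realized on one probability space with a configuration $\omega\sim P^*$ and random vectors $\bar\theta=(\bar u,\bar s)=\Lambda^{-1}t_n+o_P(\sqrt n)$, such that for every $\rho_n=o(\sqrt n)$*

$$\sup_{|\theta|\le\rho_n}|Y_n(\bar\theta+\theta)-Y^\omega(\theta)|=o_P(1). \tag{14}$$

The last coordinates in (14) are integers, so whp they agree exactly.

*Proof. Step 1: Poisson approximation.* We use two facts (Reiss, 1993, Chapters 1 and 3). An empirical point process restricted to a set of probability $\epsilon$ is within total variation distance $\epsilon$ of the Poisson process with the same intensity. The Hellinger distance between two finite Poisson processes is at most that between their intensities.

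The band has probability $O(n^{-0.4})$. The intensity of its pairs $(a_i,v_i)$ is $da\,\mu(dv)$ with $q$ replaced by $q+a/n$ in (4). As $\sqrt f$ is Lipschitz, the squared Hellinger distance to $da\,\mu(dv)$ on the band is at most

$$C\int_{|a|\le n^{0.6}}(a/n)^2\,da=O(n^{-0.2}).$$

Given the band, the inner observations are a binomial number of independent draws from $H_0(\cdot\mid\text{inner})$. The mean of this number differs from $nP(\text{inner})$ by $O_P(n^{0.3})$, and its variance is asymptotic to $n\alpha(1-\alpha)$. By the local de Moivre–Laplace theorem, its law is within $o_P(1)$ of $\mathrm{Bin}(n,P(\text{inner}))$ in total variation.

We can therefore realize the sample together with $\Pi$ and an auxiliary i.i.d. sequence from $H_0$, independent of $\Pi$, so that whp the following holds. The pairs in the band are the points of $\Pi$ with $|a|\le n^{0.6}$. The inner observations are those among the first $n$ auxiliary observations.

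*Step 2: an exact expansion.* Whp $\Pi$ has no point with $n^{0.6}<|a|\le n^{0.55}|v^+|$, because $\mu$ has all moments. For $|\theta|\le n^{0.55}$ and $\max_i|v_i^+|\le n^{0.01}$, the inequality $|r_i-\tilde x_i'u/n|\le q+s/n$ is equivalent to $a_i\le\theta'v_i^+$. In the band we also have $\tilde x_i(r_i-\tilde x_i'u/n)=v_i(q+(a_i-v_i'u)/n)$. Hence whp, for all these $\theta$,

$$Y_n(\theta)=Y^\Pi(\theta)-t_n+(R_n(\theta),0), \tag{15}$$

where

$$R_n(\theta)=(A_n-A)u-\frac1n\sum_\Pi v\,(a-v'u)\big(I_{[a\le\theta'v^+]}-I_{[a\le0]}\big)$$

and $A_n=n^{-1}\sum_i\tilde x_i\tilde x_i'I_{[a_i\le0]}=A+O_P(n^{-1/2})$.

*Step 3: the remainder is locally constant.* Call the first $N$ auxiliary observations with $\big||r|-q\big|>q/2$ *hidden*. Whp they are among the first $n$. They are i.i.d. with a law that does not depend on $n$. They are also independent of the $\sigma$-field $\mathcal G$ generated by $\Pi$, their positions, and the other auxiliary observations. Whp we can write

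$$t_n=t^\circ+G_n+W_N.$$

Here $W_N=O_P(\sqrt N)$ is the centered sum of $\xi$ over the hidden observations, and $G_n=O_P(n^{0.3})$ is the centered contribution of the points of $\Pi$ with $-n^{0.6}\le a\le0$. The remaining part $t^\circ=O_P(\sqrt n)$ is $\mathcal G$-measurable and independent of $\Pi$.

Replacing the hidden contribution to $A_n$ by its expectation gives a $\mathcal G$-measurable matrix $A_n^\circ=A_n+O_P(\sqrt N/n)$. Let $\theta^\circ=\Lambda^{-1}t^\circ$, and let $\kappa_n$ be $R_n(\theta^\circ)$ computed with $A_n^\circ$. Then $\kappa_n$ is $\mathcal G$-measurable and $\kappa_n=R_n(\theta^\circ)+o_P(1)$.

Put $\bar\rho_n=|\theta^\circ|+\rho_n=O_P(\sqrt n)$. For $|\theta-\theta^\circ|\le\rho_n$,

$$|R_n(\theta)-R_n(\theta^\circ)|\le\rho_n\|A_n-A\|+\frac{\rho_n}n\sum_\Pi|v^+|^2I_{[|a|\le\bar\rho_n|v^+|]}+\frac{\bar\rho_n}n\sum_\Pi|v^+|^2I_{[|a-{\theta^\circ}'v^+|\le\rho_n|v^+|]}.$$

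Given $\theta^\circ$, the two sums have expectations $C\bar\rho_n$ and $C\rho_n$. So the right-hand side is $O_P(\rho_n/\sqrt n)$, and

$$\sup_{|\theta-\theta^\circ|\le\rho_n}|R_n(\theta)-\kappa_n|=o_P(1)\qquad\text{for every }\rho_n=o(\sqrt n). \tag{16}$$

The same estimate with center $0$ and radius $|\theta^\circ|$ gives $\kappa_n=O_P(1)$.

*Step 4: smoothing.* By Prokhorov's theorem, the central limit theorem for i.i.d. vectors with finite variance holds in total variation if some convolution power has an absolutely continuous component (see Bally and Caramellino, 2016). This applies to $\tilde xr$ given $|r|<q/2$, since $r$ has a density given $x$ and $k$ copies of $\tilde x$ are linearly independent with positive probability.

Use this theorem conditionally on the binomial number of hidden observations with $|r|<q/2$, and use the local de Moivre–Laplace theorem for that number. For a suitable $\chi$, the law of the sum of $\xi$ over the hidden observations is then within $o(1)$ of $\pi_c$ in total variation, where $c$ is its mean.

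Put $\bar t=t^\circ+G_n+W_N-(\kappa_n,0)\in\mathcal T$. Both $G_n$ and $\kappa_n$ are $\mathcal G$-measurable and $o_P(\sqrt N)$. The law of $\bar t$ given $\mathcal G$ is therefore within $o_P(1)$ of $\pi_{t^\circ}$. Since $t^\circ$ is independent of $\Pi$, Lemma A.3 shows that the law of $\Pi[\bar t]$ tends to $P^*$ in total variation.

Let $\bar\theta=\theta^\Pi(\bar t)$. By (11), it differs from both $\theta^\circ$ and $\Lambda^{-1}t_n$ by $o_P(\sqrt n)$. Equations (13) and (15) give, whp and for $|\theta|\le\rho_n$,

$$Y_n(\bar\theta+\theta)=Y^{\Pi[\bar t]}(\theta)+\big(R_n(\bar\theta+\theta)-\kappa_n,\,0\big).$$

A maximal coupling provides $\omega\sim P^*$ that equals $\Pi[\bar t]$ whp, and (16) then gives (14). By drawing everything from its conditional law given $\omega$, we may use the same $\omega$ for all $n$. ∎

We work on this space from now on. For modifications with $m=o(\sqrt n)$, Lemma A.1 allows us to choose $\rho_n\to\infty$ with $\rho_n=o(\sqrt n)$ such that whp $|\theta^\sharp-\bar\theta|\le\rho_n$ for all $D$. By (10) and (14), uniformly in $D$,

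$$Y^\omega(\theta^\sharp-\bar\theta)=t^\sharp(\theta^\sharp)+o_P(1). \tag{17}$$

To prove convergence in probability, we may pass to subsequences along which the $o_P(1)$ terms tend to zero almost surely and the whp statements hold eventually. The next lemma is a pathwise statement along such a subsequence.

**Lemma A.5.** *Consider modifications of bounded size that delete no observation in the band. If $t^\sharp(0)\to t$ and $Z_t^\omega$ has a unique minimizer, then $u^\sharp-\bar u\to U(t)$.*

*Proof.* Let $Q(u)$ be $nh^\sharp/2$ times the objective (1) of the modified sample at $\beta^*+(\bar u+u,0)/n$, for $|u|\le\rho_n$. Put $\theta=(u,s_j(u))$. By (a), $|\theta|\le C\rho_n$ for large $n$ and almost every such $u$.

In this range no added or deleted observation crosses the cut-off. Thus $t^\sharp(\bar\theta+\theta)\to t$ uniformly, with eventual equality in the last coordinate. By (12) and (14), uniformly over almost every $u$,

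$$Y_n(\bar\theta+\theta)-t^\sharp(\bar\theta+\theta)=\big(\nabla Z_t(u)+o(1),\ 0\big).$$

The last coordinate says that exactly $h^\sharp$ observations of the modified sample lie within the cut-off. The first $k$ coordinates of the left-hand side therefore equal $\nabla Q(u)$. Hence $Q-Z_t$ has a Lipschitz constant $\varepsilon_n\to0$ on the ball.

Since $u_n=u^\sharp-\bar u$ minimizes $Q$, we get

$$Z_t(u_n)-Z_t(U(t))\le\varepsilon_n|u_n-U(t)|.$$

By uniqueness and quadratic growth, $(Z_t(u)-Z_t(U(t)))/|u-U(t)|$ is bounded away from zero outside each neighborhood of $U(t)$. Thus $u_n\to U(t)$. ∎

### The sensitivity curve and the jackknife

*Proof of Proposition 4.1.* Let $\hat u=n(\hat\beta-\beta^*)$. Lemma A.5 for the unmodified sample gives $\hat u-\bar u\to U(0)=0$ in probability. After adding $m$ copies of $z_0$, it gives $u^\sharp-\bar u\to U(m\xi(z_0)-\delta\eta)$, with the same $\omega$ for every $z_0$. It remains to note that

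$$SC_{n,m}(z_0)=(1+m/n)(u^\sharp-\hat u)/m. \tag{18}$$

∎

*Proof of Corollary 4.2.* The last coordinate of $m\xi(z_0)-\delta\eta$ is $\delta-mI_{[|r_0|\le q]}$. The long-run average of $\delta$ is $\alpha m\in(0,m)$, so this coordinate is nonzero for some value of $\delta$ that occurs infinitely often. By Proposition 3.1, the corresponding limit is not constant. The mean follows from $\mathbb E\,U(t)=L(t)$, (5), and $L(\eta)=B^{-1}(b-q\bar v)$. ∎

*Proof of Proposition 5.1.* Put $t=\xi(z_0)-\alpha\eta$, and first let $m=o(\sqrt n)$. Then $\theta^\sharp=O_P(\sqrt n)$, so $t^\sharp(\theta^\sharp)=mt+O_P(1)$. By (17) and Lemma A.2,

$$m^{-1/2}\big(u^\sharp-\bar u-mL(t)\big)\xrightarrow{d}\mathcal N(0,\Gamma(t)).$$

Together with $\hat u-\bar u=o_P(1)$ and (18), this proves both claims in that range.

If $m/\sqrt n$ is bounded away from zero, (10) gives $u^\sharp-\hat u=mL(t)+o_P(m)$ directly. Every subsequence has a further subsequence of one of these two types. ∎

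*Proof of Proposition 6.1.* For the deletion of $D$, write $u_D=u^\sharp-\bar u$ and $t_D=t^\sharp(0)$. Let $N_D$ be the number of observations of $D$ in the band. Whp

$$\hat V_{n,d}=(1-d/n)\,d^{-1}\operatorname{Cov}_D(u_D).$$

(1) By the law of large numbers for U-statistics, the empirical distribution of $t_D$ converges weakly to the law $\nu$ of $t$. The fraction of sets with $N_D>0$ tends to zero. By Proposition 3.1 and Fubini's theorem, almost surely $Z_t^\omega$ has a unique minimizer for $\nu$-almost every $t$. Skorokhod's representation and Lemma A.5 then show that the empirical distribution of $u_D$ converges weakly, in probability, to the image of $\nu$ under $U$.

By (11) and (17), whp $|u_D|\le C(K^3+\sum_{i\in D}(1+|x_i|))$ for all $D$. The average of $|u_D|^4$ is thus $O_P(1)$, and the covariances converge as well.

For the mean, write

$$V=\frac1{2d}\,\mathbb E\big[(U(t)-U(\tilde t))(U(t)-U(\tilde t))'\mid\omega\big].$$

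Given $t$ and $\tilde t$, the increment is distributed as $U(t-\tilde t)$ and has mean $L(t-\tilde t)$. By (5), $L(t-\tilde t)$ has second moment matrix $2d\cdot ASV$. This proves the formula. The additional term is nonzero by Proposition 3.1, since $t\ne\tilde t$ with positive probability.

(2) Outside the band no observation crosses the cut-off, and $\theta^\sharp=O_P(\sqrt n)$ uniformly in $D$. Hence

$$|t^\sharp(\theta^\sharp)-t_D|\le Cn^{0.01}N_D+O_P(d\,n^{0.02-1/2}).$$

For $d\le n^{0.4}$, the average of $N_D^2$ over $D$ is $O_P(dn^{-0.4})$. So the mean square of the right-hand side is $o_P(d)$.

The average of $|t_D|^2$ is $O_P(d)$, because $\mathbb E\,\xi=\alpha\eta$ and $h_n-h_{n-d}=\alpha d+O(1)$. By (11) and (17), the average of $|u_D-L(t_D)|^2$ is therefore $o_P(d)+O_P(d^{2/3})=o_P(d)$.

Finally, $L(t_D)$ equals $-\sum_{i\in D}IF(z_i)$ plus a term that does not depend on $D$. Its covariance over $D$ is $d(n-d)/(n-1)$ times the empirical covariance of the $IF(z_i)$, and the latter converges to $ASV$. ∎
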